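# On the Hardness and Approximation of Jointree Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinning removes variables from a jointree whose causal mechanisms have been replicated, which can reduce the cost of inference exponentially. A jointree generally has many thinnings, and the least width among them is its causal width. The known procedures for choosing a thinning are heuristics with no guarantee. We ask how close to the causal width one can get in polynomial time. Getting within any additive constant is NP-hard, and finding an optimal thinning is W[2]-hard when parameterized by the width. Our main result is that the problem nevertheless has a polynomial-time approximation scheme: given a binary jointree of size $n$ and causal width $w$, one can find a thinning of width at most $(1+\varepsilon)w$ in time $n^{O(1/\varepsilon^3)}$. Under the exponential time hypothesis, this exponent cannot be reduced to $o(1/\varepsilon)$.

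## 1 INTRODUCTION

Jointrees underlie much of exact inference in Bayesian networks. A jointree of size $n$ and width $w$ supports inference in $O(n\cdot\exp(w))$ time; see, e.g., [Darwiche, 2009]. In the classical setting, all the difficulty of minimizing width lies in choosing the tree. Once factors have been placed on it, its separators and clusters are determined.

This is no longer true when some variables are functions of their parents. Darwiche [2020] showed that one may replicate the mechanisms of such variables and then remove the variables from some separators, without knowing the functions involved. This process, called *thinning*, has since been used in causal and counterfactual inference [Darwiche, 2021, Han et al., 2023]. Chen and Darwiche [2022] characterized the thinnings of a jointree, gave rules that generate all of them, and defined the *causal width* of a jointree as the least width of a thinning. Their notion of causal treewidth results from three choices: a replication, a jointree and a thinning. They noted that the last choice involves a large search space, and they made it using a heuristic.

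The second choice is known to resist close approximation. Without functional variables it is the treewidth problem, which is NP-hard to approximate within a factor of $1.00005$ [Bonnet, 2024]. We ask whether the third choice brings a loss of its own. That is, given a jointree, how close to its causal width can we get in polynomial time? A thinning is computed once and then used for every query and every step of parameter learning, so any excess width is paid for many times.

We know of no earlier hardness result or approximation guarantee for thinning. The closest results concern congestion minimization, of which thinning turns out to be a special case. Randomized rounding [Raghavan and Thompson, 1987] and exponential potentials [Aspnes et al., 1997] lead to additive errors that grow with $\log n$, even when the optimal width is small. Moreover, congestion can be hard to approximate even on a path. If each job must choose one of several intervals, the maximum overlap has no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [Chuzhoy and Naor, 2006]. The related problem of packing given subtrees into a tree was studied by Emek et al. [2019].

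We show that the loss due to thinning can be made an arbitrarily small fraction of the width, but cannot be bounded by a constant unless P = NP. Our algorithm borrows four ideas. It indexes paths by the priority search tree of McCreight [1985]. It spends a bounded error on each dyadic interval, as in the q-digest [Shrivastava et al., 2004, Gupta et al., 2024]. It examines a Steiner tree a bounded number of branchings at a time, as in [Borchers and Du, 1997]. Finally, it improves a known solution by iterative compression [Reed et al., 2004].

We begin with preliminaries and two examples, followed by the hardness results. We then handle small and large widths by standard methods, and develop the approximation scheme for the widths in between. All proofs are in the appendix.

## 2 MOTIVATION AND PRELIMINARIES

Consider a DAG in which some variables are declared functional. Each variable has a *family factor* over itself and its parents, called a *mechanism* if the variable is functional. A *replication* contains all family factors, possibly with several copies of each mechanism. A *jointree* is a tree $T$ whose leaves host these factors. Its *size* $n$ is its number of nodes plus its number of factors.

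Let $D_X$ be the set of leaves whose factors mention variable $X$. A leaf that hosts the family factor of $X$ is a *host* of $X$. We define thinnings through the characterization in [Chen and Darwiche, 2022, Theorem 9], where replicas that share a leaf count as one.

**Definition 1.** A *thinning* assigns to each variable $X$ a forest in $T$ that contains $D_X$. Each tree of this forest must contain exactly one host of $X$, and each node of degree at most one in the forest must be in $D_X$. The *separator* of an edge and the *cluster* of a node consist of the variables whose forests contain it. The *width* of the thinning is its largest cluster size minus one. The *causal width* of $T$ is the least width of a thinning.

Message passing is sound under every thinning [Chen and Darwiche, 2022, Theorem 7]. It will be convenient to drop the minimality conditions in this definition.

**Definition 2.** A *layout* assigns to each variable $X$ a set of nodes $N_X\supseteq D_X$ such that every connected component of $T[N_X]$ contains a host of $X$. The *load* of a node is the number of sets $N_X$ that contain it. The load of the layout is the largest load of a node.

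**Theorem 1.** *The least load of a layout is the causal width plus one. A layout of load $\ell$ can be turned in polynomial time into a thinning of width at most $\ell-1$.*

A jointree is *binary* if each node has at most three neighbors. Any jointree can be made binary by splitting nodes. This does not increase its causal width, since a layout can treat all copies of a node alike. We therefore assume binary jointrees, as does [Darwiche, 2020].

To see what is at stake, let $T$ be a path with leaves attached along it. Suppose all functional variables have the same single parent, and each is used at one leaf that lies between its two hosts. A thinning then decides whether each variable runs left or right from its use.

In the right half of the path, place $m$ variables that each have one host immediately to the left of their use and the other at the right end. Mirror this arrangement in the left half. The causal width is $1$. The rules of [Darwiche, 2020] first select a root leaf, and then direct all variables in the opposite half away from that root. They produce width at least $m$, whichever root is selected.

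For a second example, divide the path into $2^t$ segments. For each dyadic interval of at least two segments, introduce a variable that is used at its midpoint and hosted at its ends. Sending half of each variable in each direction puts a total of $t/2$ on every segment. Yet every thinning puts $t$ of these variables on some segment, which we find by starting with the whole path and repeatedly entering the chosen half. Hence the natural linear relaxation can be wrong by a factor approaching two.

## 3 THE HARDNESS OF THINNING

An additive constant in width amounts to a constant factor in inference cost. Our first result rules out such a guarantee, even for jointrees like the ones above.

**Theorem 2.** *For every constant $c\geq0$, it is NP-hard, given a binary jointree and an integer $w$, to distinguish causal width at most $w$ from causal width greater than $w+c$. This holds when the internal nodes form a path and each mechanism has two replicas.*

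Since inference is exponential in the width, one may be willing to spend exponential time in the width on thinning as well. This is unlikely to suffice. We write ETH for the exponential time hypothesis.

**Theorem 3.** *Deciding whether a binary jointree has causal width at most $w$ is W[2]-hard with parameter $w$. Under ETH, for every computable $f$, it cannot be done in time $f(w)\,n^{o(w)}$, and causal width cannot be approximated within $1+\varepsilon$ in time $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$.*

## 4 SMALL AND LARGE WIDTHS

Let $W$ be the least load of a layout. When $W$ is small, dynamic programming can try every possible cluster at every node.

**Theorem 4.** *A layout of load $W$ can be found in time $n^{O(W)}$.*

When $W$ is large, it suffices to improve one variable at a time. The resulting guarantee is the usual one for congestion problems.

**Theorem 5.** *For every integer $h\ge1$, a layout of load at most $(1+1/h)(W+1)+h\log_2 n$ can be found in time polynomial in $n$ and $h$.*

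These results leave open the range between constant and logarithmic width. This is also the range in which inference takes polynomial time for variables of bounded cardinality.

## 5 THINNING WITH ANONYMOUS VARIABLES

Theorem 4 is slow because naming the variables of a cluster takes about $W\log n$ bits. We will reduce this to $O(W+\log n)$ bits for any fixed accuracy. Some variables will not be named at all, and we will record only the rough location of the host they are heading for. The remaining variables will have short names.

Root $T$ at a leaf, so that each node has at most two children. Let $T_v$ be the subtree rooted at $v$. A *vertical path* runs from a node, its *top*, to a descendant, its *bottom*. Throughout this section we fix:

- a power of two $h\geq32$, which controls the accuracy;
- an integer $W\geq h$ such that some layout has load at most $W$;
- a known *reference layout* $R$ of load at most $2W$.

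**Definition 3.** For each variable $X$ and each component of $T[R_X]$, fix a vertical path from the highest node of the component to a host of $X$ in it. We call this path a *stem* of $X$.

There are at most $n$ stems, and at most $2W$ pass through any node. Number them $0,1,\ldots$ in the order in which a preorder traversal meets their bottoms. The stems with bottoms in $T_v$ then have consecutive numbers, which form an interval $J_v$.

Let $H=\lceil\log_2n\rceil$. The dyadic intervals of $[0,2^H)$ form a binary tree with levels $0,\ldots,H$. We store stems in this tree from the root down. Each interval considers the stems whose numbers it contains and which are not yet stored. It stores the $h$ of them whose tops have least depth in $T$, or all of them if there are fewer.

**Definition 4.** Let $b=\lceil hH/W\rceil$. A *block* is a dyadic interval whose level is a multiple of $b$. A block *covers* a stem if it contains the interval that stores the stem. The *home* of a stem is the smallest block that covers it.

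The blocks form a tree with at most $2^b$ children per node. Each block is home to at most $h2^b$ stems. The number $g$ of levels in the block tree satisfies
$$g\le H/b+1\le 2W/h. \tag{1}$$

**Definition 5.** A *request* is a triple $(X,s,I)$, where $s$ is a non-root node and $I\subseteq J_s$ is a block containing the number of a stem of $X$. It *occupies* the nodes $v\in T_s$ with $I\subseteq J_v$.

A *sketch* consists of sets $N_X\supseteq D_X$ and of requests with pairwise distinct blocks. Each component of $T[N_X]$ must contain a host of $X$, or the parent of $s$ for some request $(X,s,I)$.

The *state* of node $v$ is $(V_v,B_v)$, where $V_v=\{X: v\in N_X\}$ and $B_v$ consists of the blocks of the requests occupying $v$. Its *size* is $|V_v|+|B_v|$. The *load* of the sketch is the largest size of a state.

A request is a promise to run $X$ from $s$ down to a host. States do not record the variable of a request, and the final part of its path is not charged to any node. The uncharged parts overlap very little.

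**Theorem 6.** *A sketch of load $\ell$ can be turned in polynomial time into a layout of load at most $\ell+4W/h$.*

**Theorem 7.** *Suppose each node is given a list of states of size at most $\ell$, and some sketch takes all its states from these lists. A sketch of load at most $\ell$ can then be found in time polynomial in $n$, $2^\ell$ and the total length of the lists.*

The next result is the core of the paper. It shows that short lists suffice.

**Theorem 8.** *In time $2^{O(hW)}n^{O(h^2)}$, one can generate for each node a list of states of size at most $W+27W/h$, such that some sketch takes all its states from these lists.*

The idea is as follows. Where an optimal layout carries a variable that the reference layout does not, we try to supply the variable from nearby stems instead. This adds load, so we allow only one such change per block. A variable that is refused must be named. However, it was refused because the blocks open to it were already taken, and we can account for those blocks by paths through the same node. These blocks lie in a small subtree of the block tree, which serves as a shared dictionary for all variables that need names.

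Together, Theorems 6–8 improve a layout of load $2W$ to one of load $W+31W/h$. They do so in polynomial time when $W=O(\log n)$ and $h$ is fixed. This leads to our main result.

**Theorem 9.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and a binary jointree of size $n$ and causal width $w$, returns a thinning of width at most $(1+\varepsilon)w$ in time $n^{O(1/\varepsilon^3)}$.*

The theorem places no restriction on the DAG, the replication or the classical width of the jointree. For a non-binary jointree, it gives the same width guarantee after nodes are split.

## 6 CONCLUSION

We showed that the causal width of a binary jointree can be approached within any fixed percentage in polynomial time, though not within any additive constant unless P = NP. This separates two ingredients of causal treewidth: thinning admits an approximation scheme, while jointree construction does not unless P = NP.

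The exponent of our scheme is too large for direct use, and the search behind Theorem 5 is the more natural candidate for implementation. The best possible exponent is $O(1/\varepsilon^3)$ and, under ETH, is not $o(1/\varepsilon)$. We leave this gap open. We also measured clusters by their number of variables, as the definition of causal width does, and did not treat variables weighted by their cardinalities.

## A PROOFS

We say that a dyadic interval *straddles* node $v$ if it meets $J_v$ but is not contained in $J_v$. Such an interval contains an endpoint of $J_v$, so at most two intervals of each level straddle $v$.

### PROOF OF THEOREM 1

The node sets of the forests in a thinning form a layout whose loads are the cluster sizes. Conversely, given $N_X$, run a breadth-first search in $T[N_X]$ from all hosts of $X$ at once. This yields a spanning forest with one host per tree. Repeatedly delete nodes outside $D_X$ that have degree at most one. The resulting forests form a thinning, and no cluster is larger than the load of its node. ∎

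### PROOF OF THEOREM 2

This proof and the next use the following parts. The DAG has a root $U$, which is the only parent of every functional variable. A *use* of $X$ is a leaf hosting the factor of a fresh, non-functional child of $X$.

For a target width $w$, a *gate of capacity* $\kappa$, where $0\le\kappa<w$, is an edge whose endpoints each have a padding leaf and one further neighbor. The two padding leaves alternately host the factors of a fresh, non-functional chain $P_0\to\cdots\to P_{w-\kappa}$. They share $w-\kappa$ variables, and each mentions at most $w+1$. Variable $U$ will occur on both sides of every gate. Hence, if $x$ functional variables cross the gate, its endpoints have clusters of size
$$w+1+(x-\kappa). \tag{2}$$

**Line instances.** A *line instance* has segments $0,\ldots,p-1$ with capacities $\kappa(e)$, and items $(l,u,r)$ with $0\le l<u<r\le p$. Each item must cover either the segments in $[l,u)$ or those in $[u,r)$. The *excess* of the instance is the minimum, over these choices, of $\max_e(\mathrm{cover}(e)-\kappa(e))$.

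We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [Garey and Johnson, 1979]. We are given integers $\alpha_i,\beta_i,\gamma_i\in(0,t)$ for $i=1,\ldots,m$, with total $mt$. We must group them into triples, one number of each kind, with sum $t$.

Put $p=10t$, $l_i=2\alpha_i$, $r_i=8t+2\beta_i$ and $u_i=5t-\gamma_i$. Create an item $(l_i,u_k,r_j)$ whenever $\alpha_i+\beta_j+\gamma_k=t$. The two options of this item have equal length. Let $\theta_x(e)$ be $1$ if $e\geq x$ and $0$ otherwise. Switching an item from right to left adds $\theta_l-2\theta_u+\theta_r$ to the cover. Let $\rho$ be the cover when all items go right, and set
$$\kappa=\rho+\sum_{i=1}^m(\theta_{l_i}-2\theta_{u_i}+\theta_{r_i}).$$

Since $\sum_i(l_i-2u_i+r_i)=0$, every choice satisfies $\sum_e\mathrm{cover}(e)=\sum_e\kappa(e)$. The excess is therefore nonnegative, and it is zero iff some choice has cover exactly $\kappa$. The functions $\theta_0,\ldots,\theta_{p-1}$ are linearly independent, and the three kinds of points lie in disjoint ranges. Hence the cover equals $\kappa$ iff the items going left use every input number with its exact multiplicity. The excess is thus $0$ if a matching exists and at least $1$ otherwise. We may assume $\kappa\geq0$, since otherwise there is no matching.

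**Amplification.** Given two line instances, replace each segment $e$ of the first by a fresh copy of the second, and add $\kappa(e)$ to all capacities in that copy. Items of the first instance cover whole copies, and choices in different copies are independent. The new excess is therefore the sum of the two excesses. For integer $c$, combining $c+1$ copies of our instance in this way gives an instance of polynomial size whose excess is $0$ or at least $c+1$.

**The jointree.** Choose $w$ larger than all capacities and than the number of items. Build a path with one gate per segment, of that segment's capacity. Each item $(l,u,r)$ becomes a functional variable, with hosts attached at the segment boundaries $l$ and $r$ and a use attached at boundary $u$. Each leaf gets its own node on the path. Attach the factor of $U$ at one end and a use of $U$ at the other.

Thinnings correspond exactly to choices for the items. Nodes other than gate endpoints have clusters of size at most $w+1$. By (2), the causal width is $w$ plus the excess. ∎

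### PROOF OF THEOREM 3

Deciding whether a graph on $p$ vertices has a dominating set of size at most $k$ is W[2]-hard [Downey and Fellows, 1995]. Under ETH it has no $f(k)p^{o(k)}$ algorithm [Chen et al., 2006]. We may assume that $k\geq2$ and that no vertex is isolated. The task is then to hit all closed neighborhoods, each of size at least two. Create a functional variable for each vertex and set $w=k$. All gates below have capacity one.

A *dispenser* for a set $A$ is a binary tree with one host for each variable in $A$, attached to the rest of the jointree through a gate.

A *checker* for $A=\{Y_1,\ldots,Y_r\}$ is a path $u_1,d_1,u_2,\ldots,d_{r-1},u_r$, attached through a gate at $u_1$. Node $u_i$ carries a use of $Y_i$. Node $d_i$ carries a dispenser for $\{Y_i,Y_{i+1}\}$.

The jointree has a main path. Its nodes carry, one each, the factor of $U$, $k$ dispensers for the set of all vertices, and a checker for each closed neighborhood. This jointree is binary and has polynomial size.

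Suppose a dominating set of size at most $k$ exists. Run its variables from distinct main dispensers along the whole main path. In each checker, run one of these variables, $Y_i$, to its use. Supply $Y_j$ from $d_j$ if $j<i$ and from $d_{j-1}$ if $j>i$. Each gate is crossed by at most one functional variable, the main path has load at most $k+1$, and checker paths have load at most $3$. This gives a layout of load $k+1$.

Conversely, consider a thinning of width at most $k$. By (2), at most one functional variable crosses each gate. A checker has $r$ uses and $r-1$ dispensers, so one of its uses is connected to a host outside it. The corresponding variable $Y$ is then the only functional variable crossing the checker's gate. Since each tree in the forest of $Y$ has exactly one host, no host inside the checker supplies anything outside it. This holds for all checkers. Hence every checker receives one of its variables from a main dispenser, and at most $k$ variables leave those dispensers. These variables form a dominating set.

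The causal width is therefore at most $k$ iff the graph has a dominating set of size at most $k$. An approximation with $\varepsilon=1/(k+1)$ decides this question, which gives the last claim. ∎

### PROOF OF THEOREM 4

Run the dynamic program in the proof of Theorem 7 without requests, in which case it needs no reference layout and a sketch is a layout. For $\ell=1,2,\ldots$, give each node the list of all states $(V,\emptyset)$ with $|V|\le\ell$. The program first succeeds at $\ell=W$. ∎

### PROOF OF THEOREM 5

Let $\delta=1/h$ and $\beta=1+\delta$. For a layout with node loads $\ell(v)$, let $\Phi=\sum_v\beta^{\ell(v)}$. Start with each $N_X$ equal to the set of all nodes. While changing a single $N_X$ can reduce $\Phi$ by more than $\delta\Phi/n$, make the best such change.

Finding the best $N_X$ means minimizing a sum of node weights. This is done by a tree dynamic program with three states per node: absent, present and connected to a host in its subtree, or present and not yet connected. Since $1\le\Phi\le n\beta^n$, the number of changes is polynomial.

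Let $N$ be the final layout and $N^*$ an optimal one. Removing $N_X$ and then adding $N^*_X$ increases $\Phi$ by at most
$$\delta\sum_{v\in N^*_X}\beta^{\ell(v)}-\frac{\delta}{\beta}\sum_{v\in N_X}\beta^{\ell(v)},$$
so this quantity is at least $-\delta\Phi/n$. Put $\mu(v)=\beta^{\ell(v)}/\Phi$. Summing over the at most $n$ variables gives $\sum_v\mu(v)\ell(v)\le\beta(W+1)$. Since the entropy of $\mu$ is at most $\log_2n$, every node $u$ satisfies
$$\ell(u)\le\log_\beta\Phi=\sum_v\mu(v)\ell(v)-\sum_v\mu(v)\log_\beta\mu(v)\le\beta(W+1)+\frac{\log_2n}{\log_2\beta}.$$
The theorem follows from $\log_2\beta\ge1/h$. ∎

### PROOF OF THEOREM 6

For each request $(X,s,I)$, choose a stem of $X$ whose number is in $I$. Its bottom is a host in $T_s$. Add the path from $s$ to this host to $N_X$. The result is a layout.

If $v$ lies on the added path, then $I$ meets $J_v$. So either the request occupies $v$ or $I$ straddles $v$. Requests have distinct blocks, so at most $2g\le4W/h$ requests are of the second kind. ∎

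### PROOF OF THEOREM 7

Discard from the list of $v$ any state with a block not contained in $J_v$. We look for a state $(V_v,B_v)$ from each list and a set $O_v\subseteq V_v$ of *open* variables that satisfy the following conditions. A block in $B_c\setminus B_v$, where $c$ is a child of $v$, is called *new* at $c$.

1. $X\in V_v$ whenever $v\in D_X$.
2. For each child $c$ of $v$, every block of $B_v$ contained in $J_c$ is in $B_c$.
3. For each child $c$ of $v$, $O_c\subseteq V_v$.
4. Consider the variables $X\in V_v\setminus O_v$ such that $v$ is not a host of $X$ and no child $c$ has $X\in V_c\setminus O_c$. These variables can be matched to distinct blocks that are new at children of $v$, with each block containing the number of a stem of its variable.
5. At the root, $O_v$ and $B_v$ are empty.

Each condition involves one node and its at most two children, and Condition 4 is a bipartite matching problem. Bottom-up dynamic programming therefore finds a solution, if there is one, within the stated time.

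A sketch with states in the lists gives a solution. Declare $X$ open at $v$ if the component of $T[N_X\cap T_v]$ containing $v$ has neither a host of $X$ nor the parent of $s$ for a request $(X,s,I)$. The five conditions then follow from Definition 5.

Conversely, take a solution. Let $N_X=\{v:X\in V_v\}$, and create a request $(X,c,I)$ whenever $X$ is matched to a block $I$ that is new at $c$. The nodes $v$ with $I\subseteq J_v$ form a vertical path. By Condition 2, $I$ stays in $B_v$ along this path once it appears. Hence a block is new at most once, requests have distinct blocks, and a request occupies only nodes whose states contain its block.

By induction using Condition 4, if $X\in V_v\setminus O_v$, then the component of $T[N_X]$ containing $v$ meets the requirement of Definition 5. By Conditions 3 and 5, $X$ is not open at the highest node of any component. We thus have a sketch of load at most $\ell$. ∎

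### PROOF OF THEOREM 8

We first prove two lemmas about blocks. We then turn a layout of load at most $W$ into a sketch, and finally count the states this sketch can have. Only the lists need to be computed, not this particular sketch.

**Lemma 1.** *For each node $v$, at most $12W/h$ blocks cover a stem that passes through $v$.*

*Proof.* Let block $I$ cover a stem $q$ through $v$, so $I$ meets $J_v$. On each level, at most four blocks are the root or have a dyadic parent that straddles $v$. By (1), this accounts for at most $8W/h$ blocks.

Otherwise, the dyadic parent $I'$ of $I$ is contained in $J_v$. Since $I'$ considered $q$ and did not store it, it stores $h$ stems whose tops are no deeper than the top of $q$. Their bottoms are in $T_v$, so they all pass through $v$. There are thus at most $2W/h$ such intervals $I'$, and at most $4W/h$ such blocks $I$. ∎

A *claim* consists of a stem and a vertical path that extends it upward, possibly by no nodes. The top of this path is the *start* of the claim. A block is *eligible* for a claim with start $s$ if it covers the claim's stem and is contained in $J_s$.

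To *ration* a collection of claims, we process them in order of nondecreasing depth of their starts. Each claim takes the largest eligible block that has not been taken, and is then *granted*. If there is no such block, the claim is *refused*. The *tag* of a granted claim is the block it took. The tag of a refused claim is the home of its stem.

**Lemma 2.** *Suppose at most $A$ claims pass through $v$. Their tags, together with all ancestors of these tags in the block tree, number at most $A+2g$.*

*Proof.* Let $I$ be the tag of a claim $p$ through $v$, or an ancestor of this tag. Then $I$ covers the stem of $p$, so it meets $J_v$. At most $2g$ such blocks straddle $v$.

Any other such $I$ is contained in $J_v$, and is therefore eligible for $p$. By the rationing rule, it was taken by $p$ or by an earlier claim. The claim that took it starts no deeper than $v$. Its bottom is in $T_v$, because $I\subseteq J_v$. That claim therefore passes through $v$. Each claim takes at most one block, so there are at most $A$ blocks of this kind. ∎

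*Proof of Theorem 8.* Write $h=2^j$. Let $N^*$ be a layout of load at most $W$ whose sets are minimal under inclusion.

**Step 1: links.** A *link* of $X$ is a component $L$ of $T[N^*_X\setminus R_X]$. Each node of $T$ lies in at most $W$ links. A *terminal* of $L$ is a node of $N^*_X\cap R_X$ whose parent is in $L$. A terminal is the highest node of a component of $T[R_X]$, so it is the top of a stem of $X$. Each stem arises in this way from at most one terminal of one link.

Let $L^+$ consist of $L$ and its terminals. A node of $L$ is outside $D_X$, since $D_X\subseteq R_X$. By minimality it has at least two neighbors in $N^*_X$, and hence a child in $L^+$. The childless nodes of $L^+$ are therefore exactly the terminals.

A *fork* is a node with two children in $L^+$. For $v,x\in L^+$, we say that $x$ is *near* $v$ if $x\in T_v$ and the path from $v$ to $x$ contains at most $j$ forks other than $x$. Order the children of each fork, and let $\mathrm{lead}(x)$ be the terminal reached from $x$ by always moving to the first child.

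**Step 2: the first round of claims.** Each terminal $a$ of $L$ makes one claim. It extends the stem of $a$ by all nodes $v\in L$ such that $a=\mathrm{lead}(x)$ for some $x$ near $v$. This is a vertical path. Indeed, suppose $v$ qualifies through $x$. A node of $L$ between $v$ and $x$ also qualifies through $x$, and one between $x$ and $a$ qualifies through itself.

For $x$ near $v$, the terminal $\mathrm{lead}(x)$ is determined by the choices at the first $j$ forks on the way down from $v$. So at most $h$ claims of $L$ pass through a node of $L$. Including their stems, at most $hW+2W$ claims in total pass through any node of $T$.

Ration the claims of all links together. Call a terminal and its stem granted if its claim is granted. Granted claims took distinct blocks, so Lemma 1 gives:

(a) At most $12W/h$ granted stems pass through any node.

Call $x\in L^+$ *wet* if $T_x$ contains a granted terminal of $L$, and *dry* otherwise. If $x$ is dry, the claim of $\mathrm{lead}(x)$ was refused. Hence:

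(b) If a dry node is near $v\in L$, then a refused claim of $L$ passes through $v$.

**Step 3: taps.** We will keep the dry nodes and discard most wet ones, so we must reconnect whatever was attached to the wet nodes. Let $L$ be a link whose highest node is wet. Its *taps* are:

- the wet nodes of $L$ that have a dry child in $L^+$;
- the parent of the highest node of $L$, if this parent exists and is in $N^*_X$.

A node that is a tap of two links is treated as two taps. Each tap $t$ of $L$ has exactly one wet child $c$ in $L^+$. We distinguish three types of tap.

*Type A: some dry node is near $c$.* Walk from $c$ toward this node until reaching a tap $t'$. Such a tap exists, since the parent of the first dry node on the way is one. The *pipe* of $t$ is the path from $c$ to $t'$, excluding $t'$, and may be empty. The dry child of $t'$ is near every node of the pipe.

*Type B: no dry node is near $c$, but some terminal $a$ is.* Then $a$ is granted. The *route* of $t$ is the path from $c$ to $a$, continued along the stem of $a$. Its *head* is the part before $a$.

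*Type C: no dry node and no terminal is near $c$.* Every path from $c$ to a terminal then has more than $j$ forks. The children of the $j$-th forks on these paths are the *exits*. There are $h$ exits, their subtrees are disjoint, and they are wet because they are near $c$. The *route* of $t$ goes from $c$ to an exit chosen in Step 4, then to any granted terminal of $L$ below that exit, and then along the stem of this terminal. Its *head* is the part before the exit, and its *tail* is the rest.

A pipe contains no tap by construction. A head contains no tap either, since the dry child of that tap would be near $c$. So a node of $L$ can lie only in the pipe or head of the closest tap of $L$ above it. Pipes and heads also consist of wet nodes. Hence:

(c) Within a link, the set of dry nodes, the set of taps, and the individual pipes and heads are pairwise disjoint.

For the same reason, each granted terminal is used by at most one route of Type B.

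**Step 4: choosing exits.** We choose exits so that:

(d) At most $3W/h$ tails pass through any node.

Process the Type C taps of all links in order of nondecreasing depth, maintaining (d). Consider a tap with wet child $c$. An earlier Type C route starts no deeper than $c$. If it meets the subtree of an exit, it therefore passes through both $c$ and that exit.

By (c), at most $W$ earlier routes have $c$ in their heads. By (d), at most $3W/h\le W$ have $c$ in their tails. Each of these routes passes through at most one of the $h$ exits. So the subtree of some exit is met by at most $2W/h$ earlier Type C routes. Choose this exit. Each node of the new tail then lies on at most $2W/h+1\le3W/h$ tails, as required.

**Step 5: connectivity and load.** Let $N'_X$ consist of $N^*_X\cap R_X$, the granted stems of $X$, and the dry nodes, taps and pipes of the links of $X$. We show:

(e) Each component $Z$ of $T[N'_X]$ contains a host of $X$, or a Type B or Type C tap of a link of $X$.

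If $Z$ meets a granted stem of $X$, it contains a host. If $Z$ contains a tap of a link of $X$, take a deepest one. It is not of Type A, since its pipe would lead to a deeper tap in $Z$.

In the remaining case, $Z$ has no pipe nodes either, so it consists of dry link nodes and nodes of $N^*_X\cap R_X$. Suppose that $z\in Z$ has a neighbor $y\in N^*_X\setminus Z$. Then $y\notin N'_X$, so $y$ is a wet node of a link $L$ and is not a tap. There are two cases.

- If $y$ is the parent of $z$, then $z$ is a dry node of $L$ or a terminal that was not granted. Either way $z$ is dry, which makes $y$ a tap.
- If $y$ is a child of $z$, then $z\notin L$, since it would be wet. So $y$ is the highest node of $L$, which makes $z$ a tap.

Both cases are contradictions. Hence $Z$ is a whole component of $T[N^*_X]$ and contains a host. This proves (e).

Now count the sets $N'_X$ and the routes that contain a node $v$. By (c), the sets $N^*_X\cap R_X$, dry nodes, taps, pipes and heads together contribute at most one for each $X$ with $v\in N^*_X$. This is at most $W$ in total. By (a), granted stems contribute at most $12W/h$, and the stem parts of Type B routes contribute at most another $12W/h$. By (d), tails contribute at most $3W/h$. The total is at most
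$$W+27W/h\le2W. \tag{3}$$

**Step 6: the second round of claims.** Each route is a claim, and at most $2W$ routes pass through any node by (3). Make all blocks available again and ration the routes. A granted route of $X$, with start $c$ and block $I$, becomes the request $(X,c,I)$. Let $N_X$ be the union of $N'_X$ and the refused routes of $X$.

These sets contain $D_X$, and the requests have distinct blocks. Each refused route contains a host. Each tap of Type B or C is either joined to a host by a refused route, or is the parent of the node where a request starts. By (e), we have a sketch.

If a request occupies $v$, then the bottom of its route is in $T_v$, so $v$ lies on that route. The sketch therefore has load at most $W+27W/h$ by (3).

**Step 7: the lists.** Fix a node $v$. Let $\mathcal S$ consist of the tags of the claims through $v$ in both rounds, together with their ancestors in the block tree. By Lemma 2 and (1),
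$$|\mathcal S|\le(hW+2W+2g)+(2W+2g)\le2hW.$$
We have $B_v\subseteq\mathcal S$, since the block of a request is the tag of its route.

Suppose $v\in N_X\setminus R_X$. Then $v$ is a dry node, tap or pipe node inside a link of $X$, or it lies on a refused route of $X$. In the first three cases, a dry node is near $v$ and (b) applies. So in all cases, a refused claim with a stem of $X$ passes through $v$, and the home of this stem is in $\mathcal S$. Hence $V_v$ is contained in
$$P_v(\mathcal S)=\{X:v\in R_X\}\cup\{X:\text{some stem of }X\text{ has its home in }\mathcal S\}.$$
This set has at most $2W+2hW\cdot h2^b\le4h^22^bW$ members.

To generate the list for $v$, enumerate all ancestor-closed sets $\mathcal S$ of at most $2hW$ blocks. For each of them, list all states $(V,B)$ of size at most $W+27W/h$ with $V\subseteq P_v(\mathcal S)$ and $B\subseteq\mathcal S$. This list contains the state of our sketch.

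A depth-first traversal describes $\mathcal S$ by at most $4hW$ symbols from an alphabet of size $2^b+1$. Given $\mathcal S$, there are at most $2^{2hW}$ choices of $B$. Since $|V|\le2W$, the bound $\sum_{i\le k}\binom{m}{i}\le(em/k)^k$ gives at most $(2eh^22^b)^{2W}$ choices of $V$. The list thus has $2^{O(hWb)}$ entries and can be generated with polynomial overhead. Finally, $Wb\le W+hH$, so $2^{O(hWb)}=2^{O(hW)}n^{O(h^2)}$. ∎

### PROOF OF THEOREM 9

Let $h$ be the least power of two with $h\geq62/\varepsilon$. We run three procedures and convert the best layout found into a thinning using Theorem 1.

1. Search for an optimal layout of load at most $h$, as in the proof of Theorem 4.
2. Run the algorithm of Theorem 5.
3. For each integer $W$ with $h\le W\le h^2H$, introduce the variables one at a time, maintaining a layout of load at most $W+31W/h$ for those introduced so far. To introduce $X$, let $N_X$ contain all nodes. This gives a reference layout of load at most $W+31W/h+1\le2W$. Then apply Theorems 8, 7 and 6 to restore the bound. If no sketch is found, abandon this value of $W$.

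The proofs of Theorems 6–8 use only the tree, the sets $D_X$ and the hosts, so they apply to any subset of the variables. Every subset has a layout of load at most $w+1$. Hence the third procedure succeeds for $W=w+1$ whenever this value is in its range.

Now let $W=w+1$. If $W\le h$, the first procedure finds an optimal layout. If $W\geq h^2H$, the second finds load at most $W+W/h+2+hH\le W+4W/h$. Otherwise, the third finds load at most $W+31W/h$. In the last two cases $w\geq1$, so the resulting width is at most
$$w+\frac{31(w+1)}{h}\le w+\frac{62w}{h}\le(1+\varepsilon)w.$$
The running time is dominated by the third procedure, which takes $2^{O(h^3H)}n^{O(h^2)}=n^{O(1/\varepsilon^3)}$ time. ∎
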